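# Near-optimal graph lifting in polynomial time for path-complete stability certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-complete graphs reduce the stability analysis of a switched linear system to linear matrix inequalities, and the choice of graph governs the resulting bound on the joint spectral radius (JSR). Recent work builds this graph by lifting (splitting) one node at a time, with no guarantee of finding a small graph when one exists. In this paper, we give an algorithm with such a guarantee. Given a rational system, an initial graph, a budget $N$ and a tolerance $\varepsilon$, it runs in time polynomial in the input size, $N$ and $1/\varepsilon$. Its bound is at most $1+\varepsilon$ times that of *every* graph with at most $N$ nodes reachable by forward and backward lifts. Against forward lifts, the size of its output is linear in $N$. No structural assumption on the matrices is needed. The proof rests on a conditioning theorem: every certificate obtained by lifting can be made well conditioned at a small cost in memory and accuracy. We also show that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm offers the same guarantee against all path-complete graphs.

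## I. INTRODUCTION

A switched linear system is asymptotically stable under arbitrary switching exactly when its *joint spectral radius* (JSR) is below one [3]. Approximating this quantity is NP-hard [4]. The *path-complete framework* [2] bounds it from above by placing quadratic functions on the nodes of a labeled graph and imposing one inequality per edge.

The standard graphs are the De Bruijn graphs. For $M$ modes in dimension $n$, they guarantee relative accuracy $\varepsilon$ with about $M^{(\ln n)/(2\varepsilon)}$ nodes [2, Theorem 6.1]. A graph adapted to the system can be far smaller. Ninite and Jungers [1] construct such graphs by repeatedly splitting a node chosen from the tight constraints. In one of their experiments, 36 nodes do the work of a De Bruijn graph with 7776 nodes. They leave guarantees for their rule, and the search for other rules, to future work.

This raises the basic question about automatic design by lifting: *if some sequence of lifts leads to a small and accurate graph, can a comparable certificate be found efficiently?* There are two obstacles. The number of lifting sequences is exponential, and the bound may stay constant along a good sequence until its very last lift.

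**Contributions.** We answer this question positively, through three results.

First, we prove a conditioning theorem (Theorem 1). The quadratic forms of a certificate on a lifted graph may differ from one another by arbitrarily large factors. We replace them by forms that lie within a polynomial factor of one reference form per initial node and satisfy every inequality with a margin. The memory of the certificate stays small.

Second, we give a deterministic polynomial-time algorithm that matches, within a factor $1+\varepsilon$, the best graph with $N$ nodes reachable by any sequence of forward and backward lifts (Theorem 2). Against forward lifts, which cover the algorithm of [1] under every selection rule, its output is larger than $N$ by a factor independent of $N$ and of the entries of the matrices.

Finally, we show that the competing graphs must be restricted. For arbitrary path-complete graphs, the same task is NP-hard, even with any polynomial overhead in size (Theorem 3).

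**Related work.** Other lifting procedures appear in [5], [6], and compact graphs are synthesized with SMT solvers in [7]. Branch-and-bound [8] and invariant polytopes [9] also adapt to the system, while the Kronecker lifts of [10] have cost exponential in $1/\varepsilon$. To our knowledge, none of these methods has a running time polynomial in the size of the best lifted graph. On the negative side, the number of quadratic pieces needed is unbounded even in fixed dimension [11], and finding a polyhedral Lyapunov function with a prescribed number of pieces for a hybrid linear system is NP-hard [12].

Our proofs borrow several tools. Certificates indexed by bi-infinite sequences, and the duality between past and future, are developed in [13]. The graphs of Section III-B use the longest-match rule of Aho and Corasick [14]. The determinant argument in Section IV is that of Kiefer and Wolfowitz [15]. The algorithm is a perceptron [16] indexed by words, as used for prediction suffix trees in [17], combined with the rescaling idea of [18] in the multi-rank form of [19]. The main new ingredient is the conditioning theorem, which supplies the margin that these methods need.

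**Outline.** Section II states the problem. Section III describes lifted graphs through their memory, and Section IV proves the conditioning theorem. Section V presents the algorithm. Section VI compares it with the De Bruijn hierarchy, and Section VII proves the hardness result.

**Notations.** We write $\langle M\rangle=\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$ and the spectral norm of a matrix is $\|\cdot\|$.

## II. PRELIMINARIES

### A. The path-complete framework

Let $\mathcal A=\{A_1,\dots,A_M\}\subset\mathbb R^{n\times n}$. The JSR of the system $x_{k+1}=A_{\sigma(k)}x_k$ is
$$\rho(\mathcal A)=\lim_{k\to\infty}\max_{i_1,\dots,i_k}\|A_{i_k}\cdots A_{i_1}\|^{1/k}.$$
A labeled graph $G=(S,E)$, with $E\subseteq S\times S\times\langle M\rangle$, is *path-complete* if every finite sequence of modes labels a path. Let $\gamma^\star(G)$ be the infimum of the $\gamma>0$ for which there are matrices $P_a\succ0$ with
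$$\gamma^2P_a\succeq A_i^\top P_bA_i\qquad\text{for all }(a,b,i)\in E.\tag{1}$$
If $G$ is path-complete, then $\rho(\mathcal A)\le\gamma^\star(G)$ [2, Theorem 2.4].

### B. Problem: competing with the best sequence of lifts

**Definition 1 (Lifts [1]).** The *forward lift* at a node $v$ replaces $v$ by copies $v^{(b)}$, indexed by its out-neighbors $b$. Each edge from $v$ to $b$ receives the tail $v^{(b)}$. Each edge entering $v$ is then duplicated so as to enter every copy. The *backward lift* is the same operation on the reversed graph.

We fix a path-complete graph $G_0=(S_0,E_0)$ with $m$ nodes, each having an incoming and an outgoing edge. A typical choice is the dual De Bruijn graph of order one, with nodes $\langle M\rangle$ and edges $(i,j,i)$.

**Problem 1.** Given $\mathcal A$, $G_0$, $N\ge1$ and $\varepsilon\in(0,1]$, find a path-complete graph $G$ such that $\gamma^\star(G)\le(1+\varepsilon)\gamma^\star(G')$ for every graph $G'$ with at most $N$ nodes obtained from $G_0$ by lifts.

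Throughout, the $A_i$ are rational with common denominator $q$, and $\Lambda\ge1$ is an integer of polynomial bit length with $\|A_i\|\le\Lambda$. We may assume that $1/\varepsilon$ is an integer. We set $\delta=\varepsilon/8$, so that $(1+\delta)^4\le1+\varepsilon\le2$.

## III. THE MEMORY OF A LIFTED GRAPH

In this section, we show that a lifted graph with $N$ nodes only needs to recognize $N$ words in the past and $N$ words in the future. We then build graphs from sets of words.

### A. From graphs to words

A *walk* is a nonempty sequence of nodes of $G_0$ in which each node is joined to the next by an edge. Its *length* is its number of steps, so single nodes have length zero. Let $\Omega$ be the set of bi-infinite walks. The *past* of $\omega\in\Omega$ is $(\dots,\omega_{-1},\omega_0)$ and its *future* is $(\omega_0,\omega_1,\dots)$. Its shift $\omega^+$ is given by $\omega^+_t=\omega_{t+1}$.

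**Definition 2 (Memory).** Let $U,W$ be finite sets of finite walks. A map on $\Omega$ has *memory $(U,W)$* if its value at $\omega$ is determined by $\omega_0$, by which members of $U$ are suffixes of the past, and by which members of $W$ are prefixes of the future.

The longest matching member of each set determines the other matches. Such a map therefore takes at most $m(|U|+1)(|W|+1)$ values.

**Definition 3 (Certificate).** A *certificate of rate $\gamma>0$* is a map $P$ from $\Omega$ to the positive definite matrices such that
$$\gamma^2P(\omega)\succeq A_i^\top P(\omega^+)A_i\qquad\text{whenever }(\omega_0,\omega_1,i)\in E_0.\tag{2}$$
We let $\gamma_N$ be the infimum of the rates of certificates with a memory satisfying $|U|,|W|\le N$. We define $\gamma_N^{\rm f}$ likewise, with $U=\emptyset$.

**Lemma 1.** *If $G$ has at most $N$ nodes and is obtained from $G_0$ by lifts, then $\gamma_N\le\gamma^\star(G)$. If only forward lifts are used, then $\gamma_N^{\rm f}\le\gamma^\star(G)$.*

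*Proof.* Call *cylinder* a possibly empty subset of $\Omega$ obtained by prescribing the coordinates on a finite interval containing $0$. We construct by induction a map $\varphi:\Omega\to S$ whose fibers are cylinders or empty, such that $(\varphi(\omega),\varphi(\omega^+),i)\in E$ whenever $(\omega_0,\omega_1,i)\in E_0$.

For $G_0$, take $\varphi(\omega)=\omega_0$. After a forward lift at $v$, replace the value $\varphi(\omega)=v$ by $v^{(\varphi(\omega^+))}$. Definition 1 shows that the edge property is preserved. The fiber of $v^{(b)}$ is $\{\omega:\varphi(\omega)=v,\ \varphi(\omega^+)=b\}$. It prescribes coordinates on an interval containing $0$ and on an interval containing $1$, so it is a cylinder or empty. Backward lifts are symmetric. Forward lifts alone never prescribe a negative coordinate.

Membership in a cylinder is decided by one suffix of the past and one prefix of the future. Hence a solution of (1) gives a certificate $\omega\mapsto P_{\varphi(\omega)}$ with the required memory. ∎

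It thus suffices to compete with $\gamma_N$ or $\gamma_N^{\rm f}$.

### B. From words to graphs

A set of finite walks is *closed* if it contains $S_0$ and every contiguous subwalk of its members. A *pair* $(y,z)$ consists of two finite walks such that $y$ ends at the node where $z$ starts. This node is the *center* of the pair.

**Definition 4 (Memory graph).** Let $U,W$ be finite and closed. Write $\operatorname{suf}(y)$ for the longest suffix of $y$ in $U$, and $\operatorname{pre}(z)$ for the longest prefix of $z$ in $W$. The nodes of $G(U,W)$ are the pairs in $U\times W$. For every $(s,s',i)\in E_0$, every $u\in U$ ending at $s$ and every $w\in W$ starting at $s'$, there is an edge
$$(u,\operatorname{pre}(sw))\xrightarrow{\ i\ }(\operatorname{suf}(us'),w).\tag{3}$$

**Lemma 2.** *The graph $G(U,W)$ is path-complete.*

*Proof.* Take a path in $G_0$ with nodes $s_0,\dots,s_k$. Put $u_t=\operatorname{suf}(s_0\cdots s_t)$ and $w_t=\operatorname{pre}(s_t\cdots s_k)$. Closedness gives $u_{t+1}=\operatorname{suf}(u_ts_{t+1})$ and $w_t=\operatorname{pre}(s_tw_{t+1})$. The nodes $(u_t,w_t)$ thus form a path with the same labels. ∎

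**Remark 1.** Memory graphs arise from $G(S_0,S_0)=G_0$ by node splitting. Adding a walk $ws$ to $W$, while keeping $W$ closed, splits each node $(u,w)$ into $(u,w)$ and $(u,ws)$. Outgoing edges are shared between the two copies and incoming edges are duplicated. This is a two-way version of the forward lift. Additions to $U$ act symmetrically.

## IV. WELL-CONDITIONED CERTIFICATES

### A. Two transformations

The first lemma bounds the eigenvalues of a certificate in the original coordinates. The bound is exponential, but only its logarithm will affect the running time.

**Lemma 3.** *Let $P$ be a certificate of rate $\gamma$ that takes at most $r$ values, and let $\Gamma\ge1$. There is a certificate $P'$ of rate $\gamma+n\Lambda/\Gamma$, with the same memory, such that $I\preceq P'\preceq\Gamma^{2nr}I$.*

*Proof.* See Appendix A. ∎

The second lemma is the key step. For each $s\in S_0$, fix a finitely supported probability distribution $\pi_s$ on the futures starting at $s$. To *resample $\omega$ after time $k$* is to replace $(\omega_k,\omega_{k+1},\dots)$ by a future drawn from $\pi_{\omega_k}$. Let $P_k(\omega)$ be the expected value of $P$ after this resampling. In particular, $P_0$ depends only on the past.

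**Lemma 4 (Averaging).** *Let $P$ be a certificate of rate $\gamma$ with memory $(U,W)$. Suppose that $P\preceq\kappa P_0$ on $\Omega$, where $\kappa\ge1$, and that $(1+\delta)^{2L}\ge4\kappa$. Define*
$$Q=\tfrac12P_0+\sum_{k=1}^L(1+\delta)^{-2k}P_k.$$
*Then:*

1. *$\frac12P_0\preceq Q\preceq(\kappa/\delta)P_0$.*
2. *If $(\omega_0,\omega_1,i)\in E_0$ and $C=A_i/((1+\delta)\gamma)$, then*
$$Q(\omega)-C^\top Q(\omega^+)C\succeq\tfrac14P_0(\omega)+\tfrac12C^\top P_0(\omega^+)C.$$
3. *$Q$ has memory $(U,W_L)$, where $W_L$ consists of the prefixes of length at most $L$ of the members of $W$.*

*Proof.* Resampling after a time $k\ge0$ preserves the past, so $P_k\preceq\kappa P_0$. The weights in $Q$ sum to at most $\frac12+\frac1{2\delta}\le\frac1\delta$. This proves the first claim.

Put $\theta=(1+\delta)^{-2}$. Resampling $\omega$ after time $k+1$ preserves $\omega_0,\omega_1$ and amounts to resampling $\omega^+$ after time $k$. Averaging (2) gives
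$$C^\top P_k(\omega^+)C\preceq\theta P_{k+1}(\omega).$$
Multiplying by $\theta^k$ and summing over $0\le k\le L$ yields
$$C^\top\big(Q+\tfrac12P_0\big)(\omega^+)\,C\preceq Q(\omega)-\tfrac12P_0(\omega)+\theta^{L+1}P_{L+1}(\omega).$$
The last term is at most $\frac14P_0(\omega)$, which proves the second claim.

For the third, let $z=(\omega_0,\dots,\omega_j)$ be the longest prefix of the future in $W_L\cup S_0$. If $k\le j$, the law of the resampled future depends only on $z$. If $j<k\le L$, every resampled future starts with $(\omega_0,\dots,\omega_{j+1})$, which is a prefix of no member of $W$. The members of $W$ matching such a future are then exactly those that are prefixes of $z$. In both cases, $P_k(\omega)$ is determined by $z$ and by the members of $U$ matching the past. ∎

### B. The conditioning theorem

We treat two cases in parallel:

- in the *forward case*, $\bar\gamma=\gamma_N^{\rm f}$ and $\beta=1$;
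- in the *two-sided case*, $\bar\gamma=\gamma_N$ and $\beta=2(N+1)/\delta$.

Let $L$ be the least integer with $(1+\delta)^{2L}\ge4n\beta^2$, and put
$$\mu=4n\beta^4/\delta,\qquad K=\beta\,(2nq\Lambda/\delta)^{2nm(N+1)^2}.$$
We write $U_L$ for the set of suffixes of length at most $L$ of the members of $U$.

**Theorem 1.** *Suppose that*
$$g>(1+\delta)^3\bar\gamma\qquad\text{and}\qquad g\ge\frac1{(1+\delta)q}.\tag{4}$$
*Then there are matrices $R_s\succ0$, $s\in S_0$, and a map $Q$ on $\Omega$ such that*
$$R_{\omega_0}\preceq Q(\omega)\preceq\mu R_{\omega_0}\tag{5}$$
*and, whenever $(\omega_0,\omega_1,i)\in E_0$ and $C=A_i/g$,*
$$Q(\omega)-C^\top Q(\omega^+)C\succeq R_{\omega_0}+C^\top R_{\omega_1}C.\tag{6}$$
*The map $Q$ has memory $(U_L,W_L)$ for some $U,W$ with at most $N$ members each, and $U=\emptyset$ in the forward case. The block-diagonal matrix $\bigoplus_sR_s$ has condition number at most $K$.*

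*Proof.* Let $\gamma=g/(1+\delta)^3$. Then $\gamma>\bar\gamma$, so there is a certificate of rate $\gamma$ with a memory $(U,W)$ as in the statement. Also $\gamma\ge1/(2q)$.

*Step 1: eigenvalues.* Lemma 3 with $\Gamma=2nq\Lambda/\delta$ gives a certificate $P$ of rate $(1+\delta)\gamma$ with $I\preceq P\preceq(K/\beta)I$.

*Step 2: the past.* We replace $P$ by a certificate of rate $(1+\delta)^2\gamma$ with memory $(U_L,W)$, whose eigenvalues all lie within a factor $K$ of each other, and such that
$$P(\omega)\preceq\beta P(\omega')\qquad\text{if $\omega$ and $\omega'$ have the same future.}\tag{7}$$
In the forward case there is nothing to do. In the two-sided case, put $Z=P^{-1}$. Inequality (2) says that $\|P(\omega^+)^{1/2}A_iP(\omega)^{-1/2}\|$ is at most the rate. By transposition, $Z$ is a certificate of the same rate for the matrices $A_i^\top$ on the reversed graph, with past and future exchanged.

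The set $U$ divides the pasts ending at each node into at most $N+1$ classes. Resample uniformly among representatives of these classes. Then $Z\preceq(N+1)Z_0$, where $Z_0$ depends only on the future. Lemma 4 gives a certificate $Z'$ for the reversed system with $\frac12Z_0\preceq Z'\preceq\frac\beta2Z_0$. Its inverse has all the required properties.

*Step 3: the future.* For each $s$, fix a past $\alpha_s$ ending at $s$. As $\tau$ ranges over the futures starting at $s$, the matrix $P(\alpha_s,\tau)$ takes finitely many values. Choose $\pi_s$ to maximize the determinant of
$$R'_s=\sum_\tau\pi_s(\tau)P(\alpha_s,\tau).$$
The derivative of $\log\det$ at $R_s'$ in the direction $P(\alpha_s,\tau)-R'_s$ is nonpositive. Hence $\operatorname{tr}(R_s'^{-1}P(\alpha_s,\tau))\le n$, and so $P(\alpha_s,\tau)\preceq nR'_s$ for every $\tau$. By (7), whenever $\omega_0=s$,
$$P(\omega)\preceq n\beta R'_s,\qquad \beta^{-1}R'_s\preceq P_0(\omega)\preceq\beta R'_s.$$
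Lemma 4 therefore applies with $\kappa=n\beta^2$. With $R_s=R'_s/(4\beta)$, its three claims give (5), (6) and the memory of $Q$. The condition number bound holds because each $R'_s$ is an average of values of $P$. ∎

### C. A sparse representation

Put $L'=0$ and $J=2mNL$ in the forward case. Put $L'=L$ and $J=(2mNL)^2$ in the two-sided case.

A pair $(u,w)$ is *short* if $u$ has length at most $L'$ and $w$ has length at most $L$. Write $(u,w)\sqsubseteq(y,z)$ if $(u,w)$ is short, $u$ is a suffix of $y$, and $w$ is a prefix of $z$. For a given $(y,z)$, there are at most $B=(L'+1)(L+1)$ such pairs. For a family $D$ of symmetric matrices indexed by short pairs, define
$$H_D(y,z)=\sum_{(u,w)\sqsubseteq(y,z)}D_{u,w}.$$

Fix one past ending at each node and one future starting at each node. Use them to extend every pair $(y,z)$ to an element of $\Omega$ with the center at time $0$, and let $Q(y,z)$ be the value of $Q$ there. If $y$ ends at $s$, $z$ starts at $s'$ and $(s,s',i)\in E_0$, then $(y,sz)$ and $(ys',z)$ extend to some $\omega$ and its shift $\omega^+$. Thus (6) applies to these two pairs.

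**Lemma 5.** *For $Q$ as in Theorem 1, there is a family $D^\star$ with at most $J$ nonzero members such that $H_{D^\star}=Q$ on all pairs. Each member is a signed sum of at most four values of $Q$ with the same center.*

*Proof.* Let $u^-$ be $u$ without its first node, and $w^-$ be $w$ without its last node. For every pair, set
$$D^\star_{u,w}=Q(u,w)-Q(u^-,w)-Q(u,w^-)+Q(u^-,w^-),$$
omitting terms with an empty argument. The sum over all suffixes $u$ of $y$ and prefixes $w$ of $z$ telescopes to $Q(y,z)$.

If $w^-$ is nonempty and is not a proper prefix of a member of $W_L$, then $Q(\cdot,w)=Q(\cdot,w^-)$, so $D^\star_{u,w}=0$. There are at most $NL$ such proper prefixes. This leaves at most $m+mNL\le2mNL$ choices of $w$, all of length at most $L$. The same argument applies to $u$. In the forward case, it forces $u$ to be the center. ∎

## V. MAIN ALGORITHM

We now search for $D$. It has exponentially many coordinates, but the number of perceptron updates depends only on a norm and a margin. By Section IV, both are controlled in the geometry of the matrices $R_s$. These matrices are unknown, so the algorithm learns suitable coordinates $\Theta_s$ by rescaling.

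Given invertible matrices $\Theta_s$, we attach a *constraint* $(p,p',C)$ to each edge and each node of $G(U,W)$:

- for the edge (3), $p=(u,sw)$, $p'=(us',w)$ and $C=\Theta_{s'}^{-1}A_i\Theta_s/g$;
- for the node $(u,w)$, $p=p'=(u,w)$ and $C=0$.

The *slack* of a constraint is $F_D=H_D(p)-C^\top H_D(p')C$. We put $d=nm$ and $T=\lceil2^{13}\mu^2d^2BJ\rceil$.

> **Algorithm 1: Violation-based graph lifting at level $g$**
>
> Set $\Theta_s=I$ for all $s\in S_0$. Run the following *phase* $4d\lceil\log_2K\rceil$ times.
>
> 1. *Initialization.* Set $U=W=S_0$, $D=0$, and $X_s=0$ for all $s$.
> 2. Repeat $T$ times:
>    - *Test.* If all slacks are positive definite, **return** $G(U,W)$ and the matrices $P_{(u,w)}=\Theta_s^{-\top}H_D(u,w)\Theta_s^{-1}$, where $s$ is the center of $(u,w)$.
>    - *Selection.* Otherwise, take any constraint whose slack is not positive definite. Choose $x$ and $x'=Cx$ with
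>    $$x^\top F_Dx\le1,\qquad \tfrac12\le|x|^2+|x'|^2\le1.\tag{8}$$
>    - *Graph lifting.* For each $(u,w)\sqsubseteq p$ and each $(u,w)\sqsubseteq p'$, add $u$ to $U$ and $w$ to $W$.
>    - *Update.* Add $xx^\top$ to $D_{u,w}$ for each $(u,w)\sqsubseteq p$. Subtract $x'x'^\top$ from $D_{u,w}$ for each $(u,w)\sqsubseteq p'$. Add $xx^\top/T$ to $X_s$ and $x'x'^\top/T$ to $X_{s'}$, where $s,s'$ are the centers of $p,p'$.
> 3. *Rescaling.* For each $s$, choose a symmetric $Y_s$ with $X_s\preceq Y_s\preceq X_s+I/(16d)$, and replace $\Theta_s$ by $\Theta_s(I+Y_s)$.
>
> If no phase returns, report **failure**.

The tolerances in (8) and in step 3 leave room for rounding, which is described in Appendix B.

**Proposition 1.** *Any graph returned by Algorithm 1 is path-complete, and the returned matrices are positive definite and satisfy (1) with $\gamma=g$. If (4) holds, the algorithm does not fail.*

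*Proof.* The walks added to $W$ are the prefixes of length at most $L$ of some $sw$ with $w\in W$. Hence $W$ remains closed, and so does $U$ by symmetry. Lemma 2 gives path-completeness. The family $D$ is supported in $U\times W$, so
$$H_D(u,sw)=H_D(u,\operatorname{pre}(sw)),\qquad H_D(us',w)=H_D(\operatorname{suf}(us'),w).$$
The test is therefore the strict form of (1), together with positive definiteness, in the coordinates $\Theta_s$.

Now assume (4), and consider a phase that does not return. Take $Q,R_s,D^\star$ from Section IV. Apply the congruence $Z\mapsto c\,\Theta_s^\top Z\Theta_s$ to all matrices with center $s$, and denote the results by $\hat Q,\hat R_s,\hat D$. Choose $c>0$ so that $\hat R=\bigoplus_s\hat R_s$ has trace one. Equip families of matrices with the Frobenius inner product and its norm $\|\cdot\|_F$. By (5), every value of $\hat Q$ has trace at most $\mu$. Lemma 5 then gives
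$$\|\hat D\|_F\le4\mu\sqrt J.$$

*The updates.* Let $\Delta$ be the change of $D$ in one iteration. It satisfies $\langle D',\Delta\rangle=x^\top F_{D'}x$ for every family $D'$. Moreover, $\|\Delta\|_F\le\sqrt B(|x|^2+|x'|^2)\le\sqrt B$. By (8) and $B\ge2$,
$$\|D+\Delta\|_F^2\le\|D\|_F^2+2+B\le\|D\|_F^2+2B.$$
On the other hand, (5) and (6) give
$$\langle\hat D,\Delta\rangle\ge x^\top\hat R_sx+x'^\top\hat R_{s'}x'.$$
Sum over the $T$ iterations and put $X=\bigoplus_sX_s$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(\hat RX)\le\frac{\langle\hat D,D\rangle}T\le4\mu\sqrt{\frac{2BJ}T}\le\frac1{16d}.$$
Also $X\succeq0$ and $\frac12\le\operatorname{tr}X\le1$.

*The rescaling.* With $Y=\bigoplus_sY_s$, step 3 replaces $\hat R$ by a multiple of $(I+Y)\hat R(I+Y)$. We have
$$\det(I+Y)^2\ge(1+\operatorname{tr}Y)^2\ge\tfrac94.$$
Since $0\preceq Y\preceq2I$ and $\operatorname{tr}(\hat RY)\le1/(8d)$, we also have
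$$\operatorname{tr}\big(\hat R(I+Y)^2\big)\le1+4\operatorname{tr}(\hat RY)\le1+\frac1{2d}.$$
The scale-invariant quantity
$$\Psi=\frac{\det\hat R}{(\operatorname{tr}\hat R/d)^d}$$
is thus multiplied by at least $\frac94e^{-1/2}>e^{1/4}$. Initially $\Psi\ge K^{-d}$, and always $\Psi\le1$ by the inequality of arithmetic and geometric means. Hence fewer than $4d\ln K$ phases can end without returning. ∎

A search over the level $g$ now solves Problem 1.

**Theorem 2.** *There is a deterministic algorithm which, given $\mathcal A$, $G_0$, $N$ and $\varepsilon$, returns a path-complete graph $G$ obtained from $G_0$ by node splitting, and a rational number $\gamma$, such that*
$$\rho(\mathcal A)\le\gamma^\star(G)\le\gamma\le(1+\varepsilon)\gamma_N.$$
*In particular, $\gamma\le(1+\varepsilon)\gamma^\star(G')$ for every $G'$ with at most $N$ nodes obtained from $G_0$ by forward and backward lifts. If $\gamma>0$, it also returns a rational solution of (1). Its bit complexity is polynomial in $N$, $1/\varepsilon$ and the size of $(\mathcal A,G_0)$.*

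*The same holds with $\gamma_N^{\rm f}$ and forward lifts, and in that case $G$ has*
$$O\big(N\cdot m^3n^4\varepsilon^{-5}\log^3(2n)\big)$$
*nodes.*

*Proof.* Let $g_j=\Lambda(1+\delta)^{-j}$. The graph $G_0$ with $P_s=I$ satisfies (1) at level $g_0$. For $j=1,2,\dots$, run Algorithm 1 at level $g_j$, as long as $g_{j-1}\ge1/q$ and no failure has occurred. This takes $O(\delta^{-1}\log(2q\Lambda))$ calls.

If the call at $g_j$ fails, Proposition 1 gives $g_j\le(1+\delta)^3\bar\gamma$. Return the certificate found at level $\gamma=g_{j-1}\le(1+\varepsilon)\bar\gamma$.

If no call fails, then $\rho(q\mathcal A)<1$. The matrices $qA_i$ have integer entries, so all their sufficiently long products vanish. For any $\gamma>0$, the finite sum of $\gamma^{-2k}\Pi^\top\Pi$, over all products $\Pi=A_{i_k}\cdots A_{i_1}$ of all lengths $k\ge0$, then solves (1) when placed at every node. Thus $\gamma^\star(G_0)=0$, and we return $G_0$ and $\gamma=0$.

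Each iteration adds at most $L$ walks to each of $U$ and $W$. All graphs therefore have at most $(m+LT)^2$ nodes. The quantities $L$, $T$ and $\log K$ are polynomially bounded, and Appendix B bounds the cost of the arithmetic. In the forward case $U=S_0$, so there are at most $m+LT$ nodes, with $L=O(\varepsilon^{-1}\log(2n))$ and $T=O(Nm^3n^4L^2\varepsilon^{-2})$. The comparison with $G'$ follows from Lemma 1. ∎

To certify stability, neither the budget nor the tolerance has to be known.

**Corollary 1.** *Suppose that some graph with $N$ nodes obtained from $G_0$ by lifts has $\gamma^\star\le1-\eta$, where $\eta>0$. Then a path-complete stability certificate can be found in time polynomial in the input size, $N$ and $1/\eta$, without knowledge of $N$ or $\eta$.*

*Proof.* Apply Theorem 2 with budget $2^j$ and tolerance $2^{-j}$, for $j=0,1,\dots$, until $\gamma<1$. This occurs at the latest when $2^j\ge\max(N,1/\eta)$. ∎

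## VI. COMPARISON WITH THE DE BRUIJN HIERARCHY

Let $G_0$ be the dual De Bruijn graph of order one, so that walks are sequences of modes. A solution of (1) on the dual De Bruijn graph of order $\ell$ is a certificate with $U=\emptyset$ and $|W|=M^\ell$. Theorem 2 therefore competes with this hierarchy too, and $\gamma_N^{\rm f}\to\rho(\mathcal A)$ as $N\to\infty$. The following delayed version of the Ando–Shih pair [20] shows that the gain can be exponential.

Take states $x=(x_0,\dots,x_\ell)\in(\mathbb R^2)^{\ell+1}$, and put $b_1=(1,1)$ and $b_2=(1,-1)$. Define
$$A_ix=(x_{\ell,i}\,b_i,0,\dots,0)\quad(i=1,2),\qquad A_3x=(0,x_0,\dots,x_{\ell-1}).$$
The product $A_iA_3^\ell$ acts on the first block as $b_ie_i^\top$, so $\rho(\mathcal A)\ge1$.

Lift successively at the nodes $3,33,\dots,3^\ell$, naming each node by the modes it announces. This gives $2\ell+3$ nodes: $3^{\ell+1}$, and $3^ji$ for $0\le j\le\ell$ and $i=1,2$. Let $V(x)=\sum_{k\ge0}|A_3^kx|^2$. Assign $V$ to $3^{\ell+1}$ and $V(x)+c\,x_{\ell-j,i}^2$ to $3^ji$. These forms do not increase along edges labeled $3$. Along an edge labeled $i\in\{1,2\}$, the value passes from at least $c\,x_{\ell,i}^2$ to at most $(c+2\ell+2)x_{\ell,i}^2$. Letting $c\to\infty$ shows that this graph has $\gamma^\star=1=\rho(\mathcal A)$.

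In the dual De Bruijn graph of order $k\le\ell$, the node $3^k$ lies on closed paths labeled $3^\ell1$ and $3^\ell2$. The first diagonal block $P$ of its matrix thus satisfies $\gamma^{2\ell+2}P_{ii}\ge b_i^\top Pb_i$ for $i=1,2$. Adding these inequalities gives $\gamma^{2\ell+2}\ge2$. The primal graph is handled in the same way, with the words $i3^\ell$ and the last block.

Accuracy $\varepsilon=1/(4\ell+4)$ therefore requires at least $3^{\ell+1}$ De Bruijn nodes. Theorem 2 reaches it in time polynomial in $\ell$.

## VII. HARDNESS FOR UNRESTRICTED GRAPHS

We now show that the benchmark $\gamma_N$ cannot be replaced by the best bound over all path-complete graphs with $N$ nodes. We use two known facts about the chromatic number $\chi$ of a simple graph with $\nu$ vertices.

- For every $\alpha>0$, approximating $\chi$ within a factor $\nu^{1-\alpha}$ is NP-hard [21]. Hence, for $\alpha<1/2$, no polynomial-time algorithm separates $\chi\le\nu^\alpha$ from $\chi\ge\nu^{1-\alpha}$, unless $\mathsf P=\mathsf{NP}$.
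- The fractional chromatic number is at least $\chi/(1+\ln\nu)$ [22]. By linear programming duality, some probability distribution $\pi$ on the vertices gives mass at most $(1+\ln\nu)/\chi$ to every independent set.

### A. The construction

Fix a simple graph on $\langle\nu\rangle$, with adjacency relation $\sim$, and an integer $k\ge1$. Let $\ell=2+2k+k\nu$. The state space is $\mathcal X_0\oplus\dots\oplus\mathcal X_{\ell-1}$, where $\mathcal X_0=\mathbb R$. Every other summand consists of vectors $x=(x^1,\dots,x^k)$ with blocks $x^j=(x^j_0,\dots,x^j_\nu)$.

The modes are grouped into $\ell$ *steps*. A mode of step $t$ maps $\mathcal X_{t-1}$ to $\mathcal X_t$, with $\mathcal X_\ell=\mathcal X_0$, and vanishes on the other summands. The steps are as follows, in order, and blocks that are not mentioned are copied.

1. One step with the single mode $h\mapsto(he_0,\dots,he_0)$.
2. For each $j\in\langle k\rangle$, a step with modes $u_j\in\langle\nu\rangle$, acting by $x^j\mapsto x^j_0e_{u_j}$.
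3. For each $j$, a step with modes $v_j\in\langle\nu\rangle$, acting by $x^j\mapsto x^j_{v_j}e_0+\sum_{r\sim v_j}x^j_re_r$.
4. For each $j$ and $r\in\langle\nu\rangle$, a step with modes $z_{jr}\in\{0,1\}$, multiplying the single coordinate $x^j_r$ by $z_{jr}$.
5. One step with the single mode $x\mapsto\frac1k\sum_j\big(x^j_0+2^{-j}\nu^{-1}\sum_{r\ge1}x^j_r\big)$.

A full *round* $(u,v,z)$ multiplies $h\in\mathcal X_0$ by
$$f(u,v,z)=\frac1k\sum_{j=1}^k\Big(\mathbf 1[u_j=v_j]+\frac{2^{-j}}\nu\,\mathbf 1[u_j\sim v_j]\,z_{j,u_j}\Big).\tag{9}$$
Since $f(u,u,z)=1$, we have $\rho(\mathcal A)\ge1$.

### B. Certificate size and chromatic number

The next two lemmas bound the size of an accurate graph above and below by powers of $\chi$.

**Lemma 6.** *Some path-complete graph with at most $\ell\chi^{2k}$ nodes has $\gamma^\star=1$. In particular, $\rho(\mathcal A)=1$.*

*Proof.* Fix a proper coloring. A node records a level $t\in\{0,\dots,\ell-1\}$ and the colors of the vertices $u_j,v_j$ read in steps $1,\dots,t$. A mode of step $t+1$ gives a *regular* edge to the updated record, which is erased after step $\ell$. A mode of any other step $t'$ gives an edge to an arbitrary node of level $t'$ modulo $\ell$. Every node has an outgoing edge with every label, so the graph is path-complete.

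Use the Euclidean norm $|\cdot|_*$ that equals $|h|$ on $\mathcal X_0$ and $|x|/\sqrt k$ on the other summands. For a node $a$ of level $t$, let $\mathcal V_a\subseteq\mathcal X_t$ be spanned by the states reached from $h=1$ along the regular paths of length $t$ ending at $a$. In particular, $\mathcal V_a=\mathcal X_0$ at level $0$.

Along a regular edge $(a,b,i)$, the matrix $A_i$ maps $\mathcal V_a$ into $\mathcal V_b$ without increasing $|\cdot|_*$. This is immediate except at the last step. There, if $u_j$ and $v_j$ have equal colors, they are nonadjacent and $x^j\in\mathbb Re_0$. If their colors differ, then $x^j_0=0$. In both cases the $j$th term has absolute value at most $|x^j|$, and $\frac1k\sum_j|x^j|\le|x|_*$.

Decompose a state as $x=x'+x''+x'''$, with $x'\in\mathcal V_a$, $x''\in\mathcal X_t\cap\mathcal V_a^\perp$ and $x'''\perp\mathcal X_t$. Assign to $a$ the form
$$V_a(x)=|x'|_*^2+c_t|x''|_*^2+c|x'''|_*^2,\qquad c_t,c\ge1.$$
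Fix $\gamma>1$. Along a regular edge, $V_b(A_ix)^{1/2}\le|x'|_*+c'|x''|_*$. Among the weights, $c'$ depends only on $c_{t+1}$, and on none of them if $t=\ell-1$. Choosing $c_{\ell-1},\dots,c_0$ large enough, in this order, gives $V_b(A_ix)\le\gamma^2V_a(x)$.

Along any other edge, $A_ix=A_ix'''$ lies in the summand indexed by the level of $b$, where $V_b$ does not involve $c$. A large $c$ handles these edges. ∎

**Lemma 7.** *Let $\eta=(2^{k+2}k\nu)^{-2}$. If $G=(S,E)$ is path-complete and $\gamma^\star(G)\le1+\eta/(4\ell)$, then*
$$|S|^3\ge\Big(\frac\chi{1+\ln\nu}\Big)^k.$$

*Proof.* Take a solution of (1) with $\gamma=1+\eta/(2\ell)$, so that $\gamma^\ell\le1+\eta$. Let $p_a>0$ be the diagonal entry of $P_a$ on $\mathcal X_0$.

For nodes $a,b,a'$ with $p_a\le p_{a'}$, let $Z_{aba'}$ be the set of $(u,z)$ for which the round $(u,u,z)$ labels a path from $a$ to $a'$ that is at $b$ after $k+1$ steps. These sets cover all $(u,z)$. Indeed, along a path labeled by $|S|$ repetitions of a round, the value $p$ cannot strictly decrease in every repetition.

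Fix one such set $Z$, and use the inner product given by $P_b/(\gamma^{2k+2}p_a)$. Let $\xi_u$ be the state reached from $h=1$ after the first $k+1$ steps. Let $\phi_{u,z}$ be the vector representing the linear functional computed by the remaining steps, with $v=u$. Thus $\langle\phi_{u,z},\xi_{u'}\rangle=f(u',u,z)$.

For $(u,z)\in Z$, chaining (1) shows that $\xi_u$ has norm at most $1$ and $\phi_{u,z}$ has norm at most $1+\eta$. Their inner product is $1$, so their distance is at most $\sqrt{3\eta}$. Consequently, if $(u,z),(u,z')\in Z$ and $u'$ occurs in some member of $Z$, then
$$|f(u',u,z)-f(u',u,z')|\le2\sqrt{3\eta}<\frac{2^{-k}}{k\nu}.$$
A nonempty signed sum of distinct numbers among $2^{-1},\dots,2^{-k}$ has absolute value at least $2^{-k}$. By (9), $z$ and $z'$ therefore agree at $(j,u'_j)$ whenever $u'_j\sim u_j$.

Let $I_j$ be the set of $j$th coordinates of the tuples $u$ occurring in $Z$, and let $d_j(v)$ be the number of neighbors of $v$ in $I_j$. We have shown that, for a fixed $u$, membership in $Z$ prescribes $\sum_jd_j(u_j)$ bits of $z$. Draw the $u_j$ from $\pi$ and the bits uniformly, all independently. Then
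$$\Pr[Z]\le\prod_{j=1}^k\sum_{v\in I_j}\pi(v)2^{-d_j(v)}\le\prod_{j=1}^k\sum_{v\in I_j}\frac{\pi(v)}{d_j(v)+1}.$$
As in the Caro–Wei argument, order $I_j$ at random and keep the vertices that precede all their neighbors. They form an independent set whose expected mass is the $j$th sum on the right. Hence $\Pr[Z]\le((1+\ln\nu)/\chi)^k$. The cover has at most $|S|^3$ sets, which proves the claim. ∎

### C. The hardness theorem

**Theorem 3.** *Fix $c\ge1$. The input is a rational system with $\rho(\mathcal A)=1$ and an integer $N$, written in unary and at least the bit size of $\mathcal A$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm distinguishes between the following cases:*

1. *some path-complete graph with at most $N$ nodes has $\gamma^\star=1$;*
2. *every path-complete graph with $\gamma^\star\le1+1/N$ has more than $N^c$ nodes.*

*Proof.* Fix an integer $k>36c$, and put $\alpha=1/(2k)$ and $N=\nu^6$. The system above has $O(\nu)$ modes, dimension $O(\nu^2)$ and bit size $O(\nu^5\log\nu)$, and $4\ell/\eta=O(\nu^3)$. The implied constants depend only on $k$, so the last two quantities are at most $N$ for large $\nu$.

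If $\chi\le\nu^\alpha$, Lemma 6 gives an exact graph with at most $\ell\nu\le N$ nodes. If $\chi\ge\nu^{1-\alpha}$, Lemma 7 shows that, for large $\nu$, accuracy $1/N$ requires at least $\nu^{k/6}>N^c$ nodes. ∎

Suppose that an algorithm met the guarantee of Theorem 2 against all path-complete graphs with $N$ nodes. With $\varepsilon=1/N$, its output would have at most $N^c$ nodes for some constant $c$. Testing whether $\gamma\le1+1/N$ would then distinguish the two cases, so $\mathsf P=\mathsf{NP}$.

## VIII. CONCLUSION

Whenever forward and backward lifts can produce a small path-complete certificate, a certificate of nearly the same quality can be found in polynomial time. The reason is that lifted certificates can be averaged into well-conditioned ones while keeping a sparse memory. Splitting nodes along violated inequalities then succeeds after polynomially many steps. For arbitrary path-complete graphs, no such guarantee is possible unless $\mathsf P=\mathsf{NP}$.

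Our results are theoretical: the exponents have not been optimized, and the algorithm has not been tested numerically. It remains open whether the dependence on $1/\varepsilon$ can be made polylogarithmic.

## APPENDIX

### A. Proof of Lemma 3

We use the familiar device of shrinking the large gaps of a diagonal scaling. Let $\lambda_1<\dots<\lambda_h$, with $h\le nr$, be all the eigenvalues of the matrices $P(\omega)^{1/2}$. Define
$$f(\lambda_1)=1,\qquad \frac{f(\lambda_{j+1})}{f(\lambda_j)}=\min\Big(\Gamma,\frac{\lambda_{j+1}}{\lambda_j}\Big),$$
and put $P'=f(P^{1/2})^2$. This map has the same memory as $P$, and $I\preceq P'\preceq\Gamma^{2nr}I$.

The function $t(\lambda)=f(\lambda)/\lambda$ is nonincreasing. If $t(\lambda')>t(\lambda)$, then $\lambda'<\lambda$ and some ratio between them was reduced to $\Gamma$. In that case $f(\lambda')/f(\lambda)\le1/\Gamma$.

Fix an inequality (2). Write $A_i=(a_{jk})$ using orthonormal eigenbases of $P(\omega)^{1/2}$ and $P(\omega^+)^{1/2}$, with eigenvalues $\sigma_k$ and $\sigma'_j$. The matrix $Z=(\sigma'_ja_{jk}/\sigma_k)$ has norm at most $\gamma$. We must bound the norm of $Z'=(f(\sigma'_j)a_{jk}/f(\sigma_k))$. Define
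$$Z''_{jk}=Z_{jk}\,e^{-|\ln t(\sigma'_j)-\ln t(\sigma_k)|}.$$
For a standard Cauchy variable $\zeta$, we have $e^{-|y|}=\mathbb E\,e^{\mathrm i\zeta y}$. Thus $Z''$ is an average of matrices obtained by multiplying $Z$ on both sides by diagonal unitary matrices, and $\|Z''\|\le\gamma$.

If $t(\sigma'_j)\le t(\sigma_k)$, then $Z'_{jk}=Z''_{jk}$. Otherwise, these entries have the same sign and $|Z''_{jk}|\le|Z'_{jk}|\le\Lambda/\Gamma$. Hence $\|Z'-Z''\|\le n\Lambda/\Gamma$, and $\|Z'\|\le\gamma+n\Lambda/\Gamma$. ∎

### B. Arithmetic in Algorithm 1

To obtain $Y_s$, round the entries of $X_s$ symmetrically to the nearest multiples of $1/(32dn)$, and add $I/(32d)$. The rounding error has norm at most $1/(64d)$, so the required inequalities hold. Each $\Theta_s$ is then a product of polynomially many invertible matrices whose entries have $O(\log(2d))$ bits. Hence $\Theta_s$, its inverse and all the matrices $C$ have polynomial bit length.

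Within a phase, $\|D\|_F\le\sqrt{2BT}$; this bound does not use (4). Every slack therefore has norm at most $B\sqrt{2T}(1+\|C\|^2)$. Symmetric Gaussian elimination either confirms that a slack is positive definite or returns a rational $x\ne0$ with $x^\top F_Dx\le0$, in polynomial time. Scale this vector by a rational factor so that $|x|^2+|Cx|^2\in[0.6,0.9]$, and round it to a dyadic grid. By the norm bound, a single grid with polynomially many bits ensures (8) throughout the phase.

All entries of $D$ and $X$ then share a denominator of polynomial bit length and have polynomially bounded magnitude. Every iteration therefore takes polynomial time. ∎
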